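# Solvable Bilevel Models: A Complete Classification with Optimal Error Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inner problem of a bilevel program has several solutions, the model must specify which one counts. Li, Gu and Huang proposed taking the solution that is best for the outer objective, and raised the question of the optimal formulation. We classify all formulations by a minimal requirement: some algorithm must converge to the optimum on every instance, however slowly. For convex inner problems in an infinite-dimensional Hilbert space, their improved model is the **only** formulation that meets it. In finite dimension, we determine the exact optimal asymptotic error of every formulation. This error is positive for the basic model with any inner solver. From dimension two on, it is also positive for every strictly convex tie-breaking regularizer whose choices differ from those of the outer objective. The lower bounds hold for randomized algorithms that can solve the inner problem exactly at no cost.

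## 1 Introduction

Hyper-parameter optimization and representation learning tune an outer variable through the solution of an inner learning problem. In overparameterized models that solution is rarely unique. One can keep whatever gradient descent returns, take the solution of least norm, average over solutions, or assume the best or the worst case. Each choice defines a different bilevel model.

Li, Gu and Huang [1] ask which formulation should be used. Their improved model, classically called optimistic, breaks ties with the outer objective. They prove that it can be approximated by running more and more inner steps, and that its optimal value is at most that of the basic model. The latter comparison follows from the definitions. It leaves open whether another formulation, paired with a suitable algorithm, could have an equally good guarantee.

We show that the convergence guarantee itself singles out the improved model. Our contributions are:

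(i) In infinite dimension, a formulation admits a convergent algorithm if and only if it is the improved model (Theorem 1). Competing formulations need not be continuous, measurable or symmetric.

(ii) In finite dimension, we give an exact formula for the optimal asymptotic error of any formulation, and an algorithm attaining it (Theorem 2).

(iii) We apply this formula to the models in use. The basic model is unsolvable whatever its inner solver. Among convex tie-breaking rules in dimension at least two, only the improved model is solvable. Mixing the best and worst cases with weight $\theta$ costs exactly $\theta(1-\theta)/2$.

**Organization.** Section 2 reviews earlier work, and Section 3 defines formulations and algorithms. Section 4 states the main results, which Section 5 applies to specific models. Deferred proofs are in the appendices.

**Notations.** $H$ is a separable real Hilbert space of dimension $1\le n\le\infty$, with closed unit ball $\Omega$ and projection $\Pi$ onto $\Omega$. We put $\Lambda=[0,1]^m$, $m\ge1$. A function is *smooth* if it has bounded derivatives of every order in the interior of its domain; these extend continuously to the boundary. We write $\|u\|_r$ for the largest supremum norm of a derivative of order at most $r$. Convergence of smooth functions means convergence in every $\|\cdot\|_r$.

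Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Its affine copy on an interval $J$ is $\beta_J$. Finally, $I_j=[2^{-j},\tfrac32\,2^{-j}]$ for $j\ge1$.

## 2 Related Work

Sabach and Shtern [4] introduced BiG-SAM to minimize one convex function over the minimizers of another, building on Xu [5]. It was brought to problems with an outer variable in [1] and by Liu et al. [2]. Liu et al. [3] later proved convergence of optimal values and minimizers without continuity of the inner solution set. The positive half of our Theorem 1 adapts their argument to Hilbert space. Recent work also studies stationary points of the optimistic model [13, 14].

Alternatives include the pessimistic model [6], mixtures of the two extremes [7], beliefs over inner solutions [8], and selection by the inner solver [9, 10]. Approximation schemes for the finite-dimensional pessimistic model are classical [6].

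Existing hardness results concern finite budgets or expressive power. Chen, Xu and Zhang [11] show that small hyper-gradients can be out of reach of zero-respecting methods. Bolte et al. [12] prove representation theorems and $\Sigma_2^p$-hardness. Such results apply to the optimistic model too, and do not exclude convergence in the limit. We know of no earlier classification of formulations by the existence of a convergent algorithm.

Our diagonal argument follows the pattern of limiting recursion [15] and of topological criteria for consistent testing [16]. Counting nested limits is the idea behind Hansen's solvability complexity index [17].

## 3 Bilevel Models and Algorithms

### 3.1 General Bilevel Formulation

A *datum* is a pair $p=(h,g)$ of an inner and an outer objective on $\Omega$. Their regularity is specified in Section 4. Put
$$\Omega^*(h)=\arg\min_\Omega h,\qquad F_{\min}(p)=\min_{\Omega^*(h)}g,\qquad F_{\max}(p)=\sup_{\Omega^*(h)}g .$$

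**Definition 1.** A *formulation* is any function $F$ on data with $F_{\min}\le F\le F_{\max}$.

Every rule that selects an inner solution from the datum, or averages over inner solutions, gives a formulation. The improved model is $F_{\min}$ and the pessimistic model is $F_{\max}$. All formulations agree when the inner solution is unique.

An *instance* is a family $\gamma(\lambda)=(h(\cdot,\lambda),g(\cdot,\lambda))$, $\lambda\in\Lambda$. Under $F$ it defines the problem
$$V=\inf_{\lambda\in\Lambda}f(\lambda),\qquad f(\lambda)=F(\gamma(\lambda)).$$
Let $\underline f$ be the lower semicontinuous envelope of $f$, and let $\Lambda^*=\arg\min\underline f$. This is the set of limits of minimizing sequences. It equals $\arg\min f$ when $f$ is lower semicontinuous.

### 3.2 Algorithms

An algorithm is given bounds on the derivatives of each order of $h$ and $g$, and a strong convexity modulus for $g$. It queries points of $\Lambda$ adaptively. A query at $\lambda$ returns the entire functions $h(\cdot,\lambda)$ and $g(\cdot,\lambda)$, together with all their derivatives in $\lambda$. It therefore reveals the inner solution set and the exact value $f(\lambda)$.

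After $k$ queries the algorithm outputs $v_k\in\mathbb R$ and $\lambda_k\in\Lambda$. Computation between queries is unrestricted. A randomized algorithm also uses a seed, and on each instance its queries and outputs must be random variables.

**Definition 2.** A formulation $F$ is *solvable* if some deterministic algorithm achieves $v_k\to V$ and $\operatorname{dist}(\lambda_k,\Lambda^*)\to0$ on every instance.

The *asymptotic error* $\operatorname{err}(F)$ is the infimum of all $\varepsilon$ for which some randomized algorithm achieves
$$\liminf_{k}\Pr\big(|v_k-V|\le\varepsilon\big)>\tfrac12\quad\text{on every instance.}$$
The optimum *cannot be located* if, for some $\delta>0$, no randomized algorithm achieves $\liminf_k\Pr(\operatorname{dist}(\lambda_k,\Lambda^*)\le\delta)>\frac12$ on every instance.

Solvability asks for the two conclusions of [1, Theorem 1], with any algorithm allowed. Our two algorithms use much less information than the oracle provides.

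**Algorithm 1 (improved model).** Let $L$ bound the second derivatives, and put $t=1/L$ and $\alpha_k=1/(k+2)$. At stage $K$:

1. For each $\lambda$ in a grid of mesh $K^{-2}$, start from $z_0=\omega_0=0$ and run $K$ BiG-SAM steps:
$$z_{k+1}=(1-\alpha_k)\,\Pi\big(\omega_k-t\nabla_\omega h(\omega_k,\lambda)\big)+\alpha_k\big(\omega_k-t\nabla_\omega g(\omega_k,\lambda)\big),\qquad \omega_{k+1}=\Pi z_{k+1}.$$
2. Set $f_K(\lambda)=g(\omega_K,\lambda)$, and output the best grid point and its value.

As in [4], the vanishing weight is placed on the outer step.

**Algorithm 2 (any formulation, $n<\infty$).** At stage $k$:

1. Evaluate $h,g$ at the first $k$ points of a fixed dense sequence in $\Omega\times\Lambda$. Let $\mathcal K_k$ be the set of instances consistent with these values and the given bounds.
2. Define
$$f_k(\lambda)=\sup_{\gamma'\in\mathcal K_k}F_{\max}(\gamma'(\lambda))-\sup_{\gamma'\in\mathcal K_k}(F_{\max}-F)(\gamma'(\lambda)).\tag{1}$$
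3. Output a $1/k$-minimizer $\lambda_k$ of $f_k$, and $v_k=f_k(\lambda_k)$.

**Complexity Analysis.** Stage $K$ of Algorithm 1 uses $O(K^{2m+1})$ gradients. Algorithm 2 is an information-theoretic procedure, since $F$ need not be computable. We claim no convergence rate for either.

## 4 Theoretical Analysis

Instances are required to satisfy the following assumptions:

(i) $h$ and $g$ are smooth on $\Omega\times\Lambda$.

(ii) $g(\cdot,\lambda)$ is $\sigma$-strongly convex, with $\sigma>0$ independent of $\lambda$. As a normalization, it varies by at most $1$ over $\Omega$.

(iii) $h(\cdot,\lambda)$ is convex and weakly sequentially continuous.

Let $X$ be the set of data with the corresponding properties. Formulations are functions on $X$. Weak continuity is automatic for $n<\infty$. For $n=\infty$, it holds by dominated convergence for kernel risks with bounded features and bounded continuous losses. We do not assume the Hessian lower bound of [1].

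All our lower bounds come from the following detection problem.

**Proposition 1.** *There is a family $\mathcal W$ of smooth functions $w:[0,1]\to[0,1]$, bounded in every $\|\cdot\|_r$, with these properties.*

*(a) Each $w$ satisfies $w(0)=0$, equals $e^{-1/s}$ on $(0,1]\setminus\bigcup_jI_j$, and has at most one zero in $(0,1]$.*

*(b) Suppose a randomized procedure adaptively queries points, sees $w$ and all its derivatives there, and guesses after each query whether $w$ has a zero in $(0,1]$. Then for some $w\in\mathcal W$, $\liminf_k\Pr(\text{guess }k\text{ is correct})\le\frac12$.*

*Proof sketch.* A narrow dip that nearly reaches zero forces a false alarm. Infinitely many dips can be placed, each closer to the origin than the procedure is likely to have looked. See Appendix B.1. ∎

**Definition 3.** A *trap* for $F$, with levels $a<b$, is a smooth family $\Gamma:[0,1]^2\to X$ with a common strong convexity modulus such that:

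- (T1) $F(\Gamma(0,0))\ge b$.
- (T2) For $s,t>0$, the datum $\Gamma(s,t)$ has a unique inner solution. Its outer value is continuous on $(0,1]^2$ and at least $b$.
- (T3) $F(\Gamma(s,0))\le a$ for $s\in\bigcup_jI_j$.

**Lemma 1.** *If $F$ has a trap with levels $a<b$, then $\operatorname{err}(F)\ge(b-a)/2$ and the optimum cannot be located.*

*Proof.* Fix $\lambda^\circ\in\Lambda$, and let $s(\lambda)$ be $\|\lambda-\lambda^\circ\|^2$ divided by its maximum over $\Lambda$. For $w\in\mathcal W$ and a constant $\kappa\ge0$, define
$$\gamma_w(\lambda)=\Gamma(s,w(s))-\big(0,\ \kappa\beta_{[7/8,1]}(s)\big),\qquad s=s(\lambda).$$
These instances share their derivative bounds and their modulus. By the chain rule, one query to $w$ answers one query to $\gamma_w$.

First take $\kappa=0$. If $w$ has a zero in $(0,1]$, then $V\le a$; otherwise $V\ge b$. Given an algorithm with error below $(b-a)/2$, comparing $v_k$ with $(a+b)/2$ would contradict Proposition 1.

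Next, on $\{s\ge7/8\}$ the inner solution is unique, so $f$ is continuous there and independent of $w$. Choose $\kappa$ to make its minimum on this set equal to $(a+b)/2$. If $w$ has no zero in $(0,1]$, then $s(\Lambda^*)\subset[7/8,1]$. Otherwise $s(\Lambda^*)\subset[0,3/4]$. Since $s$ is Lipschitz, locating $\Lambda^*$ within a small fixed $\delta$ would again contradict Proposition 1. ∎

**Theorem 1 (uniqueness).** *Let $n=\infty$. The improved model $F_{\min}$ is solved by Algorithm 1. For every other formulation $F$, we have $\operatorname{err}(F)>0$ and the optimum cannot be located.*

*Proof sketch.* Suppose $F(p)>F_{\min}(p)$. A small perturbation of $p$ makes a good inner solution $y$ the unique one. An even smaller linear tilt moves that solution a fixed distance along a weakly vanishing direction, which raises $g$ by strong convexity. The two perturbations form a trap. See Appendices A.1 and B.3. ∎

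A single datum with $F\ne F_{\min}$ thus destroys solvability. The hard instances have a unique inner solution at every $\lambda$ except the arbitrary point $\lambda^\circ$. Hence the same proof covers formulations that also depend explicitly on $\lambda$.

In finite dimension the weakly vanishing directions are absent, and the answer is different. Define the *defect*
$$\Delta(F)=\sup\Big[\min\big\{F(p),\ \lim_jF_{\max}(q_j)\big\}-\lim_jF(q_j)\Big],\tag{2}$$
where the supremum is over sequences $q_j\to p$ in $X$ for which both limits exist. Constant sequences give $\Delta(F)\ge0$, and the normalization gives $\Delta(F)\le1$.

**Theorem 2 (exact error).** *Let $n<\infty$. Every formulation satisfies*
$$\operatorname{err}(F)=\tfrac12\Delta(F).$$
*Adding $\Delta(F)/2$ to the output of Algorithm 2 attains this error. If $\Delta(F)=0$, Algorithm 2 solves $F$. If $\Delta(F)>0$, the optimum cannot be located.*

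*Proof sketch.* Every sequence giving a positive value in (2) can be threaded into a trap. Conversely, $\inf f_k$ asymptotically underestimates $V$ by at most $\Delta(F)$ and never overestimates it. See Appendices A.2 and B.4. ∎

So, for $n<\infty$, a formulation is solvable exactly when it is lower semicontinuous along every convergent sequence on which $F_{\max}-F$ stays bounded away from zero. Examples are $F_{\min}$, $F_{\max}$ and $\min\{F_{\max},F_{\min}+c\}$ for $c>0$. By Theorem 1, only the first survives in infinite dimension.

## 5 Results for Specific Models

In this section $n<\infty$ unless stated otherwise.

Every nonempty closed convex $S\subset\Omega$ is the zero set of a smooth convex function $h_S\ge0$. Indeed, take a dense sequence of unit vectors $u_i$ and a smooth convex $\psi\ge0$ that vanishes exactly on $(-\infty,0]$, and put
$$h_S(\omega)=\sum_i2^{-i}\,\psi\big(\langle u_i,\omega\rangle-\max_{x\in S}\langle u_i,x\rangle\big).$$

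### 5.1 The Basic Model

In the basic model the inner solver does not see $g$. It returns a possibly random minimizer whose law $\mu_h$ depends only on $h$, and $F(h,g)=\int g\,d\mu_h$. This covers gradient descent from a fixed or random start, least-norm selection, and uniform sampling of the solution set.

**Corollary 1.** *For every inner solver and every $n\ge1$, the basic model has $\operatorname{err}(F)\ge1/64$.*

*Proof.* Let $\bar\omega$ be the mean of $\mu_h$ for $h=0$. Choose a unit vector $e$ with $\langle\bar\omega,e\rangle\le0$. Put $S=[e/2,e]$ and $g_c=\frac14\|\cdot-c\|^2$ for $c\in\{e/2,e\}$.

Jensen's inequality gives $F(0,g_c)\ge1/16$ for both values of $c$. Also $\max_Sg_c=1/16$, while $g_{e/2}+g_e\le1/16$ on $S$. Hence, for one choice of $c$, we have $F(h_S/j,g_c)\le1/32$ for infinitely many $j$. Since $h_S/j\to0$, it follows that $\Delta(F)\ge1/32$. ∎

**Example.** For gradient descent started at the origin, weighted least squares in the plane is already hard. For $\lambda\in[0,1]$ and $w(0)=0$, take
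$$h=\lambda(\omega_1-\tfrac12)^2+w(\lambda)(\omega_2-\tfrac12)^2,\qquad g=\tfrac14\big[(\omega_1-\tfrac12)^2+\omega_2^2\big].\tag{3}$$
A coordinate converges to $1/2$ if its weight is positive, and otherwise stays at $0$. Thus $V=0$ if $w$ has a zero in $(0,1]$, and $V=1/16$ if it has none.

### 5.2 Regularized and Mixed Models

Suppose $F$ depends on $h$ only through $S=\Omega^*(h)$. For nonempty closed convex $S'\subset S$, the sequence $h_S+h_{S'}/j\to h_S$ gives
$$\Delta(F)\ge\min\{F(S,g),F_{\max}(S',g)\}-F(S',g).\tag{4}$$

**Corollary 2.** *Let $n\ge2$. Suppose $F(S,g)=g(\arg\min_Sr_g)$, where the regularizer $r_g$ is continuous, strictly convex, and depends on $g$ in any way. Then $F$ is solvable if and only if $F=F_{\min}$.*

*Proof.* Appendix A.1 solves $F_{\min}$ in every dimension. Conversely, suppose that for some $S$ and $g$, the point $u=\arg\min_Sr_g$ satisfies $g(u)>g(x)$ for some $x\in S$. Replacing $x$ by $(x+u)/2$, we may assume $\|x\|<1$.

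Take a unit vector $v\perp\nabla g(x)$. By convexity we can choose its sign so that the directional derivative $r_g'(x;v)$ is nonnegative. For small $\tau>0$, put $S'=[x,x+\tau v]$. The rule selects $x$ on $S'$, and strong convexity gives $F_{\max}(S',g)>g(x)$.

On $S_\tau=\operatorname{conv}(S\cup S')$, the selected point tends to $u$ as $\tau\to0$, by compactness and uniqueness. So $F(S_\tau,g)>g(x)$ for small $\tau$. Applying (4) to $S'\subset S_\tau$ gives $\Delta(F)>0$. ∎

Breaking ties with the outer objective, as proposed in [1], is therefore forced within this class.

**Corollary 3.** *For $\theta\in[0,1]$, the formulation $F=\theta F_{\min}+(1-\theta)F_{\max}$ has $\operatorname{err}(F)=\theta(1-\theta)/2$.*

*Proof.* Apply (4) with $g=\|\omega\|^2$, $S=\Omega$ and $S'=\sqrt{1-\theta}\,\Omega$. This gives $\Delta(F)\ge\theta(1-\theta)$.

Conversely, let $q_j\to p$ and pass to a subsequence with $F_{\min}(q_j)\to c$ and $F_{\max}(q_j)\to c+x$. Limits of inner solutions are inner solutions, so $F_{\min}(p)\le c$. By the normalization, $F(p)\le c+1-\theta$. The bracket in (2) is therefore at most $\min\{(1-\theta)(1-x),\theta x\}\le\theta(1-\theta)$. ∎

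### 5.3 Stronger Models of Computation

**Access to source code.** The obstruction in (3) is not caused by the oracle. Given a program with running time $T_j\le\infty$ on input $j$, put
$$w(s)=e^{-1/s}\Big(1-\sum_j(1-2^{-T_j})\beta_{I_j}(s)\Big).$$
This function and its derivatives can be evaluated to any precision by finite simulation. It vanishes somewhere in $(0,1]$, and then on a whole interval, exactly when the program fails to halt on some input. That property is $\Sigma^0_2$-complete, so it is not decidable in the limit [21]. Hence no Turing machine converges to $V$ on all instances (3), even when given their code.

**Nested limits.** One may instead ask for $V=\lim_{k_1}\cdots\lim_{k_d}v_{k_1,\dots,k_d}$. Here each $v_{k_1,\dots,k_d}$ is computed deterministically from finitely many queries, with queries and output Borel functions of the earlier answers.

**Proposition 2.** *(a) For $n<\infty$, consider the basic model with projected gradient descent from $0$ and step $1/(1+\|h\|_2)$. It needs exactly two limits. (b) For $n=\infty$, no finite number of limits computes the value of the pessimistic model.*

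The proof is in Appendix B.5.

## 6 Conclusion

The improved model is the only solvable formulation in infinite dimension. It is also the only solvable strictly convex tie-breaking rule in any dimension $n\ge2$. In finite dimension, the unavoidable error of every formulation is half its defect.

These results concern global optima over all smooth instances. Our hard instances are not analytic in $\lambda$ and obey no uniform error bound, so other formulations may be solvable on narrower classes. We do not address convergence to stationary points.

## Broader Impact

This work is theoretical. It indicates when a convergence guarantee for a bilevel learning method must rely on assumptions beyond smoothness and convexity.

## Appendix A: Details of Algorithms

Both analyses use a standard variational argument.

**Lemma 2.** *Let $\Delta\ge0$, and suppose that:*

*(a) $\limsup_kf_k(\lambda)\le f(\lambda)$ for each $\lambda$;*

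*(b) $\liminf f_k(\lambda_k)\ge\underline f(\lambda)-\Delta$ along any subsequence with $\lambda_k\to\lambda$.*

*If $f_k(\lambda_k)-\inf f_k\to0$, then $V-\Delta\le\liminf f_k(\lambda_k)\le\limsup f_k(\lambda_k)\le V$. If moreover $\Delta=0$, then $\operatorname{dist}(\lambda_k,\Lambda^*)\to0$.*

*Proof.* Condition (a) gives the upper bound. Compactness of $\Lambda$, condition (b) and $\min\underline f=V$ give the lower bound. When $\Delta=0$, every cluster point $\lambda$ of $(\lambda_k)$ has $\underline f(\lambda)\le V$, so it lies in $\Lambda^*$. ∎

### A.1 Algorithm 1 solves the improved model

Here $n\le\infty$, and constants $C$ are independent of $\lambda$ and $k$. Define maps on $H$ by
$$T_\lambda=\Pi\circ(I-t\nabla_\omega h(\cdot,\lambda))\circ\Pi,\qquad R_\lambda=(I-t\nabla_\omega g(\cdot,\lambda))\circ\Pi .$$
The map $T_\lambda$ is nonexpansive, and its fixed points are the inner solutions. The map $R_\lambda$ is a $(1-t\sigma)$-contraction. Both have uniformly bounded range and are uniformly Lipschitz in $\lambda$. The iteration reads $z_{k+1}=(1-\alpha_k)T_\lambda z_k+\alpha_kR_\lambda z_k$.

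We use Xu's theorem [5, Theorem 3.2]. Let $T$ be nonexpansive with a fixed point, let $R$ be a contraction, and let $\alpha_k\in(0,1)$ satisfy $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\sum|\alpha_{k+1}-\alpha_k|<\infty$. Then this iteration converges in norm to the $z\in\operatorname{Fix}T$ with $\langle z-Rz,x-z\rangle\ge0$ for all $x\in\operatorname{Fix}T$.

Here $z-R_\lambda z=t\nabla_\omega g(z,\lambda)$, so $z$ minimizes $g$ over the inner solutions. Thus $f_K\to f$ pointwise, which is (a).

The increments $d_k=\|z_{k+1}-z_k\|$ satisfy
$$d_k\le(1-t\sigma\alpha_k)d_{k-1}+C|\alpha_k-\alpha_{k-1}| ,$$
so $d_k\to0$ uniformly in $\lambda$. Also
$$\|\omega_k-T_\lambda\omega_k\|\le\|z_k-T_\lambda z_k\|\le d_k+C\alpha_k.$$

Now let $\lambda_K\to\lambda$ and $x_K=\omega_K(\lambda_K)$. Then $\|x_K-T_\lambda x_K\|\to0$. By Browder's demiclosedness principle [19], every weak cluster point of $(x_K)$ is fixed by $T_\lambda$. Since $g$ is weakly lower semicontinuous in $\omega$ and uniformly Lipschitz in $\lambda$, we get $\liminf f_K(\lambda_K)\ge f(\lambda)$. This gives (b) with $\Delta=0$.

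Finally, nonexpansiveness shows by induction that $f_K$ is $CK$-Lipschitz. The best grid point is therefore an $O(1/K)$-minimizer, and Lemma 2 applies. ∎

### A.2 Upper bound in Theorem 2

By the Arzelà–Ascoli theorem, the instances obeying the given bounds form a compact set. The closed subsets $\mathcal K_k$ decrease to the true instance $\gamma$. Consequently,
$$\gamma_k\in\mathcal K_k,\quad\lambda_k\to\lambda\quad\Longrightarrow\quad\gamma_k(\lambda_k)\to\gamma(\lambda)\text{ in }X.\tag{5}$$

Since $\Omega$ is compact and limits of inner solutions are inner solutions, $F_{\max}$ is upper semicontinuous on $X$. For fixed $\lambda$, the first supremum in (1) therefore tends to $F_{\max}(\gamma(\lambda))$. The second is at least $(F_{\max}-F)(\gamma(\lambda))$. This proves (a).

For (b), let $\lambda_k\to\lambda$. Choose $q_k=\gamma_k(\lambda_k)$ attaining the second supremum within $1/k$. By (5), $q_k\to p=\gamma(\lambda)$. Pass to a subsequence realizing $\liminf f_k(\lambda_k)$ on which $F(q_k)\to A$ and $F_{\max}(q_k)\to B$.

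The first supremum in (1) is at least $F_{\max}(q_k)$, and also at least $f(\lambda_k)$. Hence
$$\liminf f_k(\lambda_k)\ge\max\{A,\ \underline f(\lambda)-(B-A)\}.$$
Since $\underline f(\lambda)\le F(p)$, the right side is at least
$$\underline f(\lambda)-\big(\min\{F(p),B\}-A\big)\ge\underline f(\lambda)-\Delta(F).$$
Lemma 2 now gives $\limsup|v_k+\Delta(F)/2-V|\le\Delta(F)/2$, and solvability when $\Delta(F)=0$. ∎

## Appendix B: Proof of Theorems

### B.1 Proof of Proposition 1

**The family.** A *nest* in an interval $I$ is a sequence $J_0=I,J_1,J_2,\dots$, where $J_k$ is one of the $k^2$ equal closed parts of the middle third of $J_{k-1}$. The ratios $\ell_k=|J_k|/|I|=3^{-k}(k!)^{-2}$ do not depend on the nest. Take $c_k$ proportional to $e^{-1/\ell_k}$, with $\sum_{k\ge0}c_k=1$. A *dip* of depth $K\in\{0,1,\dots,\infty\}$ in $I$ is a function
$$d_K=1-\sum_{k<K}c_k\beta_{J_k}.$$
Dips have the following properties:

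- $d_K>0$ for finite $K$.
- $d_\infty$ vanishes exactly at the single point of $\bigcap_kJ_k$.
- $d_\infty-d_K$ is supported in the interior of $J_K$.
- $|d_K^{(r)}|\le C_r|I|^{-r}$ for all nests and depths, since $\sum_kc_k\ell_k^{-r}<\infty$.

Let $\mathcal W$ consist of the products of $e^{-1/s}$ with one dip in each $I_j$, at most one of infinite depth. On $(0,1]$, their $r$-th derivatives are uniformly $O(s^{-2r}e^{-1/s})$. So they extend smoothly to $0$, with all derivatives vanishing there, and (a) holds.

**Indistinguishability.** Suppose some procedure violates (b). Let $\pi_k(w)$ be the probability that its $k$-th guess on $w$ is "there is a zero". Let $\nu_k^w(A)$ be the expected number of its first $k$ queries that lie in $A$. This is a measure of total mass $k$.

Suppose $w$ and $w'$ have the same values and derivatives at all points outside $A$. Runs with the same seed then agree until $A$ is queried, so
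$$|\pi_k(w)-\pi_k(w')|\le\nu_k^w(A).\tag{6}$$

**One false alarm.** Let $w\in\mathcal W$ be positive on $(0,1]$, with depth $0$ in $I_j$. We build a nest in $I_j$. Given $J_0,\dots,J_{K-1}$, the dip $d_K$ is determined. Among the $K^2$ candidates for $J_K$, choose one with
$$\nu_K^{wd_K}(\operatorname{int}J_K)\le1/K .$$
By (6), $|\pi_K(wd_K)-\pi_K(wd_\infty)|\le1/K$. The function $wd_\infty\in\mathcal W$ has a zero in $(0,1]$, so $\liminf_K\pi_K(wd_\infty)>1/2$. Therefore $\pi_K(wd_K)>1/2$ for all large $K$, although $wd_K$ is positive on $(0,1]$.

**Infinitely many false alarms.** Start from $w_0=e^{-1/s}$ and $j_1=1$. Obtain $w_i$ from $w_{i-1}$ by inserting a finite dip in $I_{j_i}$ such that $\pi_{K_i}(w_i)>1/2$ for some $K_i\ge i$. Then choose $j_{i+1}>j_i$ so large that $A_i=(0,2^{1-j_{i+1}})$ satisfies
$$\nu_{K_i}^{w_i}(A_i)<\pi_{K_i}(w_i)-\tfrac12 .$$
This is possible because the intervals $(0,2^{1-j})$ decrease to the empty set.

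Let $w\in\mathcal W$ contain all these dips. It is positive on $(0,1]$. Its values and derivatives agree with those of $w_i$ outside $A_i$, including at $0$. By (6), $\pi_{K_i}(w)>1/2$ for every $i$. Thus the procedure is correct on $w$ with probability below $1/2$ infinitely often, a contradiction. ∎

### B.2 Joining paths

The next lemma is a variant of the special curve lemma of [18].

**Lemma 3.** *Let $Y$ be a vector space with nondecreasing norms $\|\cdot\|_r$, and let $z\in Y$. For $j\ge1$, let $c_j:[0,1]\to Y$ be smooth paths with $c_j(0)=c_{j+1}(1)$ and*
$$\sup_\theta\|(c_j-z)^{(i)}(\theta)\|_j\le2^{-j^2}\qquad(0\le i\le j).$$
*Then there is a curve $c:[0,1]\to Y$, smooth in every norm, with $c(0)=z$. It traces $c_j$ on $[2^{-j},2^{1-j}]$ and equals $c_j(0)$ on $I_j$.*

*Proof.* Take a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[7/4,\infty)$. Put $c(s)=c_j(\chi(2^js))$ on $[2^{-j},2^{1-j}]$. The pieces match and are constant near their endpoints. For fixed $i$ and $r$, the $i$-th derivative of $c-z$ on the $j$-th piece has $r$-norm $O(2^{ij-j^2})=o(s)$. Hence $c$ is also smooth at $0$. ∎

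### B.3 Lower bound in Theorem 1

Let $p=(h,g)$ satisfy $F(p)>F_{\min}(p)$. By Lemma 1, it suffices to construct a trap.

**A good interior solution.** The set $\Omega^*(h)$ contains the best solution for $g$ and at least one other point. Choose $y$ strictly between them, close enough to the former that $a:=g(y)<F(p)$. Strict convexity of the ball gives $\|y\|<1$, so $\nabla h(y)=0$.

Put $\rho=(1-\|y\|)/2$. Take an orthonormal sequence $(e_j)$ orthogonal to $\nabla g(y)$, and a compact, injective, positive self-adjoint operator $Q$. Define
$$G(x)=\big(\nabla h(x),\ Q(x-y)\big)\in H\times H .$$

**Distant points with small gradient.** We claim that
$$\sup\big\{\|G(y+\rho e)\|:\ \|e\|=1,\ e\in\operatorname{span}(e_j:j\ge N)\big\}\longrightarrow0\quad(N\to\infty).\tag{7}$$
Choose one such vector for each $N$. The corresponding points $x_N$ converge weakly to $y$. Compactness gives $Q(x_N-y)\to0$, and assumption (iii) gives $h(x_N)\to\min_\Omega h$.

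Each $x_N$ is at distance at least $\rho$ from the boundary. So, for a small fixed $\tau>0$, the point $x_N-\tau\nabla h(x_N)$ lies in $\Omega$ and lowers $h$ by at least $\frac\tau2\|\nabla h(x_N)\|^2$. This forces $\nabla h(x_N)\to0$ and proves (7).

**A smooth curve of tilts.** For distinct $i,i'\ge N$, consider the path
$$c_{i,i'}(\theta)=G\big(y+\rho\sin(\tfrac{\pi\theta}2)e_i+\rho\cos(\tfrac{\pi\theta}2)e_{i'}\big),\qquad\theta\in[0,1].$$
Its derivatives of each order are bounded independently of $i,i'$. By (7), its supremum norm tends to $0$ as $N\to\infty$. Taylor's formula gives
$$\|u'\|_\infty\le2\|u\|_\infty/\tau+\tau\|u''\|_\infty\qquad(0<\tau\le1/2)$$
for any smooth path $u$. Applying this repeatedly shows that every derivative of $c_{i,i'}$ tends to $0$, uniformly over $i,i'\ge N$.

After passing to a subsequence of $(e_j)$, the paths $c_j=c_{j,j+1}$ therefore satisfy Lemma 3 with $z=0$. We obtain points $y_t\in\Omega$, $t\in[0,1]$, such that:

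- $y_0=y$, and $t\mapsto G(y_t)$ is smooth on $[0,1]$;
- for $t>0$, the point $y_t$ depends continuously on $t$, with $\|y_t-y\|=\rho$ and $y_t-y\perp\nabla g(y)$.

**The trap.** Define $\Gamma(s,t)=(h_{s,t},g)$, where
$$h_{s,t}(\omega)=h(\omega)+\tfrac s2\langle Q(\omega-y),\omega-y\rangle-\big\langle\nabla h(y_t)+sQ(y_t-y),\ \omega\big\rangle .$$
This family is smooth, because it involves $t$ only through $G(y_t)$. It takes values in $X$, and $\Gamma(0,0)=p$.

For $s>0$, the function $h_{s,t}$ is strictly convex and its gradient vanishes at $y_t$. So $y_t$ is its unique minimizer. The outer value is $a$ when $t=0$, and at least $a+\sigma\rho^2/2$ when $t>0$. Thus $\Gamma$ is a trap with levels $a$ and $b=\min\{F(p),\,a+\sigma\rho^2/2\}$. ∎

### B.4 Lower bound in Theorem 2

Assume $\Delta(F)>0$. Take a sequence $q_j=(h_j,g_j)\to p=(h,g)$ and numbers $a,b$ with
$$\lim F(q_j)<a<b<\min\{F(p),\lim F_{\max}(q_j)\}.$$
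The difference $b-a$ can be made arbitrarily close to $\Delta(F)$. By Lemma 1, it suffices to construct a trap with these levels.

Choose $y_j\in\Omega^*(h_j)$ with $g_j(y_j)=F_{\max}(q_j)$. Passing to a subsequence, assume that $y_j\to y$ and that $F(q_j)\le a<F_{\max}(q_j)$ for all $j$. Then $g(y)>b$.

Each $\Omega^*(h_j)$ contains a point other than $y_j$. The open segment between them consists of minimizers in the interior of $\Omega$, where $\nabla h_j$ vanishes. By continuity $\nabla h_j(y_j)=0$, and in the limit $\nabla h(y)=0$.

Pass to a rapidly convergent subsequence, and apply Lemma 3 to the straight segments from $(q_{j+1},y_{j+1})$ to $(q_j,y_j)$. This gives a smooth curve $(h^s,g^s,y^s)$ that equals $(p,y)$ at $s=0$ and $(q_{j+1},y_{j+1})$ on $I_j$. By convexity, the curve lies in $X\times\Omega$. If the subsequence starts late enough, the functions $g^s$ share a strong convexity modulus and satisfy $g^s(y^s)\ge b$.

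Define
$$\Gamma(s,t)=\Big(h^s-\langle\nabla h^s(y^s),\cdot\rangle+t\|\cdot-y^s\|^2,\ \ g^s\Big).$$
The linear term vanishes at $s=0$ and on each $I_j$. Hence $\Gamma(0,0)=p$ and $\Gamma(s,0)=q_{j+1}$ on $I_j$, which gives (T1) and (T3). For $t>0$, the unique inner solution is $y^s$, which gives (T2). ∎

### B.5 Proof of Proposition 2

(a) One limit does not suffice, by Corollary 1. Let $f_k(\lambda)$ be the outer value after $k$ projected gradient steps. These steps converge to an inner solution [19], so $f_k\to f$ pointwise. Each step is nonexpansive in $\omega$ and Lipschitz in $\lambda$, so $f_k$ is $O(k)$-Lipschitz.

Let $v_{K,N}$ be the minimum of $\max_{K\le k\le N}f_k$ over a grid of mesh $N^{-2}$. On a compact set, the minima of an increasing sequence of continuous functions converge to the minimum of their supremum. Therefore
$$\lim_Nv_{K,N}=\min_\Lambda\,\sup_{k\ge K}f_k .$$
As $K\to\infty$, these suprema decrease to $f$, so their minima decrease to $V$.

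(b) Index open intervals $U_\tau\subset[0,1]$ by finite sequences $\tau$ of natural numbers. Choose them so that the children of $\tau$ have disjoint closures contained in $U_\tau$. Take smooth $b_\tau\ge0$, positive exactly on $U_\tau$, and scaled so that $\sum_\tau\|b_\tau\|_r<\infty$ for every $r$.

Let $e_0,e_1,\dots$ be an orthonormal basis of $H$, and let $s$ be the first coordinate of $\lambda$. For a tree $T$ of finite sequences, define
$$h_T(\omega,\lambda)=\sum_{\tau\in T}b_\tau(s)\langle\omega,e_{|\tau|}\rangle^2,\qquad g=\|\omega\|^2 .$$
These are instances with common bounds, and the oracle's answer depends continuously on $(T,\lambda)$.

The pessimistic value at $\lambda$ is $0$ if every coordinate has a positive coefficient, and is $1$ otherwise. The first case occurs exactly when $s$ lies in the intervals along an infinite branch of $T$. Every infinite branch yields such an $s$, by the nesting of closures. Hence $V=0$ if and only if $T$ has an infinite branch.

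A finite number of nested limits would make $V$ a Borel function of $T$. But the set of trees with an infinite branch is not Borel [20, Section 27]. ∎
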